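# A short convergence proof for the inexact Uzawa algorithms for nonlinear saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorems of Li, Huang and Li for two inexact Uzawa algorithms for strongly monotone saddle-point problems. One energy inequality replaces their three lemmas, and both algorithms are treated at once. Under their assumptions on the Jacobian, the preconditioner, the inner solver and the linearization error, we obtain their one-step error estimate, and their parameter $\theta$ may be reduced by a factor $\sqrt2$. Since the norm in this estimate can change from step to step, we also prove local linear convergence in a fixed norm. This last result uses, at the solution, the semismoothness property stated in their paper, which holds for example if the Jacobian is continuous there.

*Mathematics subject classification:* primary 65F10; secondary 65H10.

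*Keywords and phrases:* inexact Uzawa algorithm, nonlinear saddle-point problem, energy inequality, local convergence.

## 1. Introduction

We consider the system

$$F(x)+B^Ty=f,\qquad Bx-Cy=g, \tag{1.1}$$

in which $B\in\mathbb R^{m\times n}$, the matrix $C\in\mathbb R^{m\times m}$ is symmetric positive semi-definite, and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, strongly monotone and differentiable everywhere. Such systems arise in constrained optimization and in mixed discretizations of nonlinear partial differential equations.

For linear $F$, inexact Uzawa methods were analysed by Elman and Golub [6] and by Bramble, Pasciak and Vassilev [2, 3]. Chen [4] and Hu and Zou [7] treated nonlinear $F$. Li, Huang and Li [9] proposed two algorithms that need only one linear solve with the Jacobian per step, exact in the first algorithm and approximate in the second. Their main results are Theorems 3.4 and 3.5 of [9]. Further sufficient conditions were given by Huang and Ma [8]; we know that paper only from its abstract and make no comparison with its proofs.

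The analysis in [9] rests on three lemmas. The first, quoted from [3], compares the symmetric part of the inverse Jacobian with the inverse of its symmetric part. The second bounds $B$ in a dual norm. The third expands the squared multiplier error of an exact step and estimates the cross term and the quadratic term separately. Shen and Xiang [11, Theorem 2.1] use the same separate estimates for a damped linear iteration.

We instead absorb the quadratic term into the cross term. The resulting inequality, (3.2) below, bounds both components of the error at once, makes the three lemmas unnecessary and gives a better constant. Absorption of this kind is the classical energy argument for the exact Uzawa method, also known as cocoercivity; see [5, 12], and [1] for a recent Uzawa analysis with a nonsymmetric perturbation. The final passage to a $2\times2$ matrix comes from [2] and is also used in [9]. Our contribution is the reduction of the analysis of (1.1) to this one inequality, together with a treatment of the changing norm, which [9] does not discuss.

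Section 2 states the algorithms and assumptions. Section 3 contains the proofs, and Section 4 applies the results to the test problem of [9].

## 2. Algorithms

We write $|\cdot|$ for the Euclidean norm and $W_s=\frac12(W+W^T)$. For symmetric positive-definite $W$, let $\|v\|_W=(Wv,v)^{1/2}$. Let $(x,y)$ solve (1.1), and denote the errors by $e_i^x=x_i-x$ and $e_i^y=y_i-y$.

Let $A(\xi)$ be the Jacobian $F'(\xi)$. As in [9], it may also be a chosen limit of Jacobians at points tending to $\xi$. At step $i$ we abbreviate $A=A(x_i)$. If $\mu>0$ is the modulus of strong monotonicity, then

$$(Av,v)=\|v\|_{A_s}^2\ge\mu|v|^2 . \tag{2.1}$$

Fix a symmetric positive-definite matrix $Q_B$. Both algorithms of [9] have the form

$$\begin{cases}x_{i+1}=x_i+\phi\big(f-F(x_i)-B^Ty_i\big),\\ y_{i+1}=y_i+Q_B^{-1}(Bx_{i+1}-Cy_i-g).\end{cases} \tag{2.2}$$

**Algorithm 1.** Use (2.2) with $\phi=A^{-1}$.

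**Algorithm 2.** Use (2.2) with a possibly nonlinear approximation $\phi$ of $A^{-1}$.

The assumptions involve constants $\alpha\ge1$, $\gamma,\delta\in[0,1)$, $\omega\in(0,1)$ and $r\in(0,\infty]$:

$$(Av,w)\le\alpha\|v\|_{A_s}\|w\|_{A_s}\quad\text{for all }v,w, \tag{2.3}$$

$$(1-\gamma)Q_B\le B(A_s)^{-1}B^T+C\le Q_B, \tag{2.4}$$

$$\|\phi(v)-A^{-1}v\|_{A_s}\le\delta\|A^{-1}v\|_{A_s}\quad\text{for all }v, \tag{2.5}$$

$$\|A^{-1}(F(x_i+h)-F(x_i))-h\|_{A_s}\le\omega\|h\|_{A_s}\quad\text{for }|h|\le r. \tag{2.6}$$

Here (2.4) is an inequality of quadratic forms. Since $\|A^{-1}v\|_{A_s}=\|v\|_{(A^{-1})_s}$, these are conditions (2.6), (2.13), (2.11) and (2.12) of [9], respectively. The last is written there without a bound on the increment, which corresponds to $r=\infty$. Algorithm 1 is the case $\delta=0$.

To handle the changing norm, and only for that purpose, we also use

$$F(\xi)-F(x)-A(\xi)(\xi-x)=o(|\xi-x|)\quad\text{as }\xi\to x. \tag{2.7}$$

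**Remark 2.1.** Condition (2.7) is the semismoothness estimate of [10], taken at the solution and for the matrices used by the algorithm. It holds if $F'$ is continuous at $x$. In [9, (2.8)], this type of estimate is stated as a property of every $F$ under consideration. We list it as a hypothesis because differentiability alone does not imply it for the Jacobian: consider $F(t)=5t+t^2\sin(1/t)$ at $t=0$. We do not prove convergence with a changing norm without it.

Finally, put

$$\sigma=\Big(1-\frac{1-\gamma}{\alpha^2}\Big)^{1/2}<1,\qquad \kappa=\omega+\delta+\omega\delta .$$

The parameter $\theta$ of [9] equals $\sqrt2\,\sigma$.

## 3. Convergence analysis

We need one lemma. It describes a Uzawa step whose first component is perturbed by a vector $z$.

**Lemma 3.1.** *Assume (2.3) and (2.4). For $z\in\mathbb R^n$ and $p\in\mathbb R^m$, let*

$$w=A^{-1}B^Tp,\qquad p'=p+Q_B^{-1}\big(B(z-w)-Cp\big).$$

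*Then*

$$\|w\|_{A_s}\le\|p\|_{Q_B},\qquad \|p'\|_{Q_B}\le\|z\|_{A_s}+\sigma\|p\|_{Q_B}. \tag{3.1}$$

*Proof.* Multiply $z,w$ by $A_s^{1/2}$ and $p,p'$ by $Q_B^{1/2}$. This replaces $A$, $B$, $C$ by $A_s^{-1/2}AA_s^{-1/2}$, $Q_B^{-1/2}BA_s^{-1/2}$, $Q_B^{-1/2}CQ_B^{-1/2}$, so we may assume that $A_s=I$ and $Q_B=I$. Set

$$K=\begin{pmatrix}B& C^{1/2}\end{pmatrix},\qquad u=\begin{pmatrix}w\\ C^{1/2}p\end{pmatrix},\qquad\text{so that}\qquad K^Tp=\begin{pmatrix}Aw\\ C^{1/2}p\end{pmatrix}.$$

The assumptions now say that $\|A\|\le\alpha$ and $(1-\gamma)I\le KK^T\le I$. In particular, $\|B\|\le\|K\|\le1$. Comparing $K^Tp$ with $u$ gives

$$(K^Tp,u)=|u|^2,\qquad (1-\gamma)|p|^2\le|K^Tp|^2\le\alpha^2|u|^2 .$$

Therefore

$$|p-Ku|^2=|p|^2-2|u|^2+|Ku|^2\le|p|^2-|u|^2\le\sigma^2|p|^2. \tag{3.2}$$

The left side is nonnegative, so $|w|\le|u|\le|p|$. Since $p'=(p-Ku)+Bz$, the second bound also follows. ∎

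The next theorem gives the error estimates of [9, Theorems 3.4 and 3.5] on taking $\theta=\sqrt2\,\sigma$, with $\delta=0$ for the former.

**Theorem 3.2.** *Suppose that*

$$0<\omega<\frac12,\qquad \sigma\le\theta<\frac{1-2\omega}{1-\omega},\qquad 0\le\delta<\frac{1-\theta+\omega(\theta-2)}{3-\theta+\omega(2-\theta)} . \tag{3.3}$$

*At step $i$, assume (2.3)–(2.5), and the inequality in (2.6) for $h=x-x_i$. Then*

$$\kappa\|e_{i+1}^x\|_{A_s}^2+(1+\delta)\|e_{i+1}^y\|_{Q_B}^2\le\rho^2\Big(\kappa\|e_i^x\|_{A_s}^2+(1+\delta)\|e_i^y\|_{Q_B}^2\Big), \tag{3.4}$$

*where*

$$\rho=\frac{\kappa+\delta+\theta+\sqrt{(\kappa+\delta+\theta)^2+4\kappa(1-\theta)}}{2}<1. \tag{3.5}$$

*In particular, $(x_i,y_i)\to(x,y)$ if these assumptions hold at every step with the same constants and the same $A_s$.*

*Proof.* Write $e=e_i^x$, $p=e_i^y$, $w=A^{-1}B^Tp$ and

$$d=A^{-1}(F(x)-F(x_i))+e .$$

By (1.1), the residual $v=f-F(x_i)-B^Ty_i$ satisfies $A^{-1}v=d-e-w$. Hence (2.2) gives

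$$e_{i+1}^x=z-w,\qquad\text{where } z=d+\big(\phi(v)-A^{-1}v\big),$$

and $e_{i+1}^y$ is the vector $p'$ of Lemma 3.1. By (2.5) and the first bound in (3.1),

$$\|z\|_{A_s}\le(1+\delta)\|d\|_{A_s}+\delta\|e\|_{A_s}+\delta\|p\|_{Q_B}. \tag{3.6}$$

Put $a_j=\|e_j^x\|_{A_s}$ and $b_j=\|e_j^y\|_{Q_B}$ for $j=i,i+1$. By (2.6), $\|d\|_{A_s}\le\omega a_i$, so $\|z\|_{A_s}\le\kappa a_i+\delta b_i$. Now (3.1) yields

$$a_{i+1}\le\kappa a_i+(1+\delta)b_i,\qquad b_{i+1}\le\kappa a_i+(\delta+\theta)b_i. \tag{3.7}$$

Equivalently, entry by entry,

$$\begin{pmatrix}\sqrt\kappa\,a_{i+1}\\ \sqrt{1+\delta}\,b_{i+1}\end{pmatrix}\le M\begin{pmatrix}\sqrt\kappa\,a_i\\ \sqrt{1+\delta}\,b_i\end{pmatrix},\qquad M=\begin{pmatrix}\kappa&\sqrt{\kappa(1+\delta)}\\ \sqrt{\kappa(1+\delta)}&\delta+\theta\end{pmatrix}.$$

The matrix $M$ is symmetric with positive trace, so its norm is the larger root of

$$\chi(t)=t^2-(\kappa+\delta+\theta)t-\kappa(1-\theta).$$

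That root is $\rho$, which proves (3.4). The last inequality in (3.3) rearranges to

$$\chi(1)=1-\delta-\theta-\kappa(2-\theta)>0 .$$

As $\chi(0)<0$, we conclude that $\rho<1$. ∎

When $A_s$ changes with $i$, the estimates (3.4) cannot simply be multiplied together. The following theorem supplies the local convergence asserted in [9] (see Remark 3.6 there), by showing that (3.7) also holds in a fixed norm.

**Theorem 3.3.** *Assume (3.3) and (2.7), and let (2.3)–(2.6) hold at every step with the same constants. Put $J=F'(x)$, $\lambda=1+\alpha\omega$ and $G=\lambda^{-2}J_s$. If $(x_0,y_0)$ is sufficiently close to $(x,y)$, then (3.4) holds for every $i$ with $G$ in place of $A_s$. Thus $(x_i,y_i)$ converges to $(x,y)$ linearly, with factor at most $\rho$.*

*Proof.* Keep the notation of the preceding proof. We claim that, for $x_i$ close enough to $x$,

$$\|h\|_G\le\|h\|_{A_s}\ \text{ for all }h,\qquad (1+\delta)\|d\|_{A_s}+\delta\|e\|_{A_s}\le\kappa\|e\|_G. \tag{3.8}$$

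For the first inequality, let $|e|\le|h|=t\le r$. Differentiability at $x$ gives $F(x_i+h)-F(x_i)=Jh+o(t)$, uniformly as $t\to0$. By (2.3) and (2.6),

$$(Jh,h)+o(t^2)=\big(F(x_i+h)-F(x_i),h\big)\le\lambda\|h\|_{A_s}^2 .$$

Since $\lambda>1$ and $\|h\|_{A_s}^2\ge\mu t^2$, we can fix $t$ so small that $(Jh,h)\le\lambda^2\|h\|_{A_s}^2$. Homogeneity extends this to all $h$.

For the second inequality, (2.7) says that $Ad=o(|e|)$, and it also gives $Ae=Je+o(|e|)$. By (2.1),

$$\|d\|_{A_s}\le\mu^{-1/2}|Ad|=o(|e|),\qquad \|e\|_{A_s}=(\lambda+o(1))\|e\|_G .$$

It therefore suffices to check that $\delta\lambda<\kappa$. From $\chi(1)>0$ we have $\delta<1-\theta\le1-\sigma^2\le1/\alpha$, and so $\delta\lambda<\delta+\omega\le\kappa$. This proves the claim.

By (3.1), (3.6) and (3.8), the inequalities (3.7) hold with $a_j=\|e_j^x\|_G$. Hence (3.4) holds with $G$ in place of $A_s$ whenever $x_i$ is close enough to $x$. The quadratic form in this estimate is positive definite and independent of $i$. Each sufficiently small sublevel set is therefore invariant under the iteration, and the theorem follows by induction. ∎

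**Remark 3.4.** With $\theta=\sqrt2\,\sigma$, as in [9], condition (3.3) forces $\alpha^2<2(1-\gamma)$. With $\theta=\sigma$, it is satisfied for every $\alpha\ge1$ and $\gamma<1$, provided that $\omega$ and $\delta$ are small enough.

## 4. A test problem

The smaller constant matters for the example computed in [9], which is adapted from [7]. Let $m$ be even and $n=2m$. Let $T$ be the $m\times m$ matrix with ones on the two diagonals adjacent to the main diagonal and zeros elsewhere, and let $D=\frac52I-\frac14T$. The data are

$$E=\begin{pmatrix}D&-I\\-I&D\end{pmatrix},\qquad F(\xi)=E\xi+\frac15\Big(\frac{\xi_j}{1+\xi_j^2}\Big)_{j=1}^n,\qquad B=(0,\ 2I-T),$$

with $C=\operatorname{diag}(I_{m/2},0)$, $Q_B=\frac54BB^T+C$ and $x=(1,\dots,1)^T$.

The Jacobian is symmetric with spectrum in $[\frac45,\frac{21}5]$. We may therefore take $\alpha=1$, $\gamma=\frac{17}{21}$ and $\theta=\frac9{10}>\sigma$. Since $F'$ is Lipschitz, (2.7) holds, and (2.6) holds for any $\omega>0$ with a suitable $r$. Theorem 3.3 gives local linear convergence of Algorithm 1, and of Algorithm 2 whenever (2.5) holds with $\delta<\frac1{21}$.

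The choice $\theta=\sqrt2\,\sigma$ does not cover this example. At the solution $A=E$, and the lower right block of $E^{-1}$ is $D(D^2-I)^{-1}$. Let $p$ be the last unit vector and $h=(2I-T)p$. Then $Cp=0$ and $(Dh,h)=\frac{27}{10}|h|^2$. The spectrum of $D$ lies in $[2,3]$, where the convex function $t/(t^2-1)$ is at most its chord $\frac23-\frac7{24}(t-2)$. Hence

$$\big((BE^{-1}B^T+C)p,p\big)\le\tfrac{37}{80}|h|^2=\tfrac{37}{100}(Q_Bp,p).$$

Thus (2.4) forces $\gamma>\frac12$, and so $\sqrt2\,\sigma>1$, at all points near the solution.
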